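# An Integer Staircase for the Worst-Case Error of Operator Splitting with Inexact Subproblems in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best worst-case accuracy that a splitting algorithm can reach when its subproblems are solved only up to a fixed error in objective value. For two-block linearly constrained convex problems, let $\delta$ be the sum of the two tolerances and let $n=RY/\delta$, where $R$ and $Y$ bound the solution and the multiplier. With $n^p$ solves of each subproblem and unrestricted dimension, the optimal error in objective plus penalized infeasibility is $(\lceil\log_2\frac{p}{p-1}\rceil+o(1))\delta$ as $n\to\infty$. This holds for every fixed $p>1$ other than $2,\frac43,\frac87,\dots$. Reaching a fixed multiple of $\delta$ strictly between $J\delta$ and $(J+1)\delta$ takes $\Theta(n^{2^J/(2^J-1)})$ solves. The upper bound uses only classical ADMM subproblems. The lower bound covers deterministic algorithms with arbitrary adaptive matrix weights and, when both tolerances are positive, randomized algorithms with scalar weights. The same staircase holds for deterministic proximal-gradient algorithms, with $n=\sqrt{LR^2/\delta}$. For random errors with rare extreme values, the upper bounds hold with the mean error in place of $\delta$, up to Bernstein-type terms.

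**Key words.** Convex Optimization, Operator Splitting, ADMM, Inexact Proximal Operators, Oracle Complexity

**AMS subject classifications.** 65K05, 68Q25, 90C25, 90C60

## 1. INTRODUCTION

Consider the composite problem
$$\min_x\ g(x)+h(x),\tag{1.1}$$
where $g,h$ are convex and $g$ is smooth, and the two-block problem
$$\min_{x,z}\ g(x)+h(z)\quad\text{subject to}\quad Ax+Bz=c,\tag{1.2}$$
where both convex functions may be nonsmooth. Splitting algorithms handle one function at a time. Proximal-gradient methods for (1.1) evaluate $\nabla g$ and solve
$$\min_x\ h(x)+\tfrac12\|x-y\|_W^2,\tag{1.3}$$
where $\|x\|_W^2=x^\top Wx$. The alternating direction method of multipliers (ADMM) and its relatives solve
$$\min_x\ g(x)+\tfrac12\|Ax-y\|_W^2+\tfrac12\|x-y'\|_M^2,\tag{1.4}$$
and the corresponding problem for $(h,B)$. Classical ADMM takes $W$ to be a multiple of the identity and $M=0$. General weights $W\succ0$, $M\succeq0$ give the subproblems of the weighted-Lagrangian scheme (WLM-ADMM) of Hamadouche, Wallace and Mota [11].

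Reduced precision and early stopping produce points whose subproblem objective exceeds the infimum. Suppose that the excess is at most $\delta$, summed over the two blocks in (1.2). The bounds in [11, 12, 18, 19] describe how particular iterations propagate such errors. We ask what final error the best algorithm can guarantee with a given number of solves.

With exact solves, accuracy $\delta$ is reached in $O(n)$ iterations, where $n=\sqrt{LR^2/\delta}$ for (1.1) and $n=RY/\delta$ for (1.2). The constants $L,R,Y$ are defined in Section 3.2. With inexact solves, the cost of accuracy $\epsilon$ jumps each time $\epsilon/\delta$ crosses an integer. For deterministic algorithms, unrestricted dimension and $n\to\infty$, we prove the following.

| Fixed ratio $\epsilon/\delta$ | Solves necessary and sufficient |
|---|---|
| less than $1$ | no finite number suffices |
| in $(1,2)$ | $\Theta(n^2)$ |
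| in $(2,3)$ | $\Theta(n^{4/3})$ |
| in $(3,4)$ | $\Theta(n^{8/7})$ |
| in $(J,J+1)$ | $\Theta(n^{2^J/(2^J-1)})$ |

### 1.1. Our approach

Convergence proofs for splitting methods add up proximal inequalities whose squared distances cancel. An error in objective value spoils this cancellation. We restore it, up to a factor close to one, by averaging many solves with a small penalty. This works for a limited number of steps. We then restart from a center computed in the same way from all the steps of the finished run, and we nest the construction. Each level adds $\delta$ to the error bound and roughly squares the admissible length of a run.

For the lower bound we combine several chain problems. Each contributes error $\delta$, and each is hard to conceal only in a certain range of penalties. The errors needed to conceal them form a telescoping sum, so one tolerance $\delta$ conceals all of them.

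### 1.2. Applications

The results concern the choice of precision for an approximate solver, as in the embedded control setting of [11]. For constant, biased errors, the bounds of [18, 19] require $\delta$ of order $\epsilon^2$. Here $\delta$ slightly below $\epsilon/4$ suffices for $O(n^{16/15})$ solves.

We charge one unit per solve, whatever its weights. The upper levels of our algorithms use small penalties, which may be more expensive for a particular inner solver.

### 1.3. Contributions

Put $\theta_J=1-2^{-J}$, and let $N$ be the number of solves of each subproblem.

- For $J\ge1$ and $N\ge2^{14}$, we obtain error $J\delta+O(RYN^{-\theta_J})$ for (1.2) and $J\delta+O(LR^2N^{-2\theta_J})$ for (1.1), with absolute constants (Theorem 3.3).
- We extend these bounds to bounded random errors, without assuming centered residuals or bounded iterates (Theorem 3.4).
- We prove lower bounds with the same integer levels and exponents. They apply to deterministic algorithms with matrix weights (Theorem 3.6). For (1.2) with two positive tolerances, they also apply to randomized algorithms with scalar weights (Theorem 3.7).

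Theorem 3.8 combines these statements into the staircase.

### 1.4. Organization

Section 2 reviews earlier bounds. Section 3 gives the algorithms, the error models, and the results with their proofs. Section 4 concludes.

## 2. RELATED WORK

Errors in the subproblem objective are called type-1 errors; see the survey in [3]. For the accelerated proximal-gradient method with exact gradients and proximal errors $\epsilon_i$, Schmidt, Le Roux and Bach [19] bound the error after $k$ iterations by
$$\frac{2L}{(k+1)^2}\Bigg(R+2\sum_{i=1}^k i\sqrt{\frac{2\epsilon_i}{L}}+\sqrt{\frac2L\sum_{i=1}^k i^2\epsilon_i}\Bigg)^2.\tag{2.1}$$
For $\epsilon_i=\delta$ this has order $LR^2/k^2+k^2\delta$, which is at best of order $n\delta$. Rasch and Chambolle [18, Theorem 3.2] analyze a primal–dual method with type-1 errors in one block. For a constant tolerance, their bound on the Lagrangian gap has order
$$RY/k+k\delta\tag{2.2}$$
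after normalizing the coupling matrix. This is at best of order $\sqrt n\,\delta$.

Hamadouche et al. [11, 12] assume that the residuals between exact and computed points have mean zero, and that the iterates stay bounded with some probability. Their bounds contain the mean error for proximal gradient and WLM-ADMM, and a term growing linearly in $k$ for the accelerated method. We allow biased residuals, and our lower bounds use that freedom.

Better bounds are known under the stronger requirement that each solve yield an $\epsilon$-subgradient [15, 18, 20]. Devolder, Glineur and Nesterov [6] prove that acceleration must accumulate errors in their model of inexact gradients. Garber [10] rules out acceleration for a different, weak proximal oracle.

The first step of the staircase corresponds to known rates. On bounded domains, conditional-gradient methods tolerate additive errors and have rate $1/N$ for smooth problems [9, 13] and $1/\sqrt N$ with affine constraints [22]. To our knowledge, the later steps and the matching lower bounds have not appeared in the literature.

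Several ingredients are borrowed. Our inner loop is a conditional-gradient or contracting-point iteration [7], used to approximate a proximal step as in [14]. The outer updates follow Chen and Teboulle [5] and Auslender and Teboulle [2], and we connect them to the inner loop through forecasts, as in [17]. Schedules with exponents $1-2^{-J}$ occur in online learning [4]. The lower bounds build on resisting oracles [16], alternating chains and random rotations [1, 21], and the simplex example for conditional gradients [13].

## 3. MAIN RESULTS

### 3.1. Setup and algorithms

We use one notation for both problems. For (1.1), let $u=x$, $H=h$ and $|u|=\|u\|$. For (1.2), let
$$u=(x,z),\qquad H(u)=g(x)+h(z),\qquad |u|^2=\|Ax\|^2+\|Bz\|^2,\qquad Tu=Ax+Bz.$$
Then $\|Tu\|^2\le2|u|^2$.

A *loss of weight* $S>0$ is a function $F=S(H+\langle w,\cdot\rangle)$, with $w$ in the range of $T^\top$ in the case of (1.2). Sums of losses are losses, and their weights add.

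A *call* approximately minimizes $F(u)+\frac\lambda2|u-y|^2$ for some $\lambda>0$. After dividing by $S$ and completing squares, this is one solve of (1.3), or one classical ADMM solve for each block. If the errors of these solves sum to $\epsilon$, the returned point is $S\epsilon$-optimal.

Fix integers $J\ge1$ and $N\ge2^{14}$, and a number $\mu_0>0$. Set
$$\tau=\lceil N^{2^{-J}}\rceil,\qquad K=\lfloor N/(64\tau)\rfloor,$$
and, for $1\le l\le J$,
$$r_l=8\tau^{2^{l-1}},\qquad s_l=2^lr_l,\qquad m_l=4^lr_l,\qquad \mu_l=\mu_{l-1}\exp(2^{1-l}).$$

**Procedure $\mathrm{Round}_l(F,\zeta,\nu)$.** Let $s=s_l$, $m=m_l$ and $q_0=\zeta$. For $j=0,\dots,m-1$, use one call to compute
$$p_j\approx\arg\min_u\ F(u)+\frac{\nu}{2(s+1)}|u-\zeta+s(q_j-\zeta)|^2,\qquad q_{j+1}=\frac{sq_j+p_j}{s+1}.\tag{3.1}$$
Return $\bar p=\frac1m\sum_{j<m}p_j$ and $\bar q=\frac1m\sum_{j<m}q_j$.

**Procedure $\mathrm{Run}_l(\zeta)$.** Let $\zeta_1=\zeta$ and $\nu_i=\mu_l(1+1/s_l)^{1-i}$. For $i=1,\dots,r_l$, perform the following pass.

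- If $l=1$, take a *step*. Steps are numbered $k=1,2,\dots$ over the whole execution. Announce the forecast $\hat u^k=\zeta_i$, receive a loss $F_k$, and set $(u^k,\zeta_{i+1})=\mathrm{Round}_1(F_k,\zeta_i,\nu_i)$.
- If $l>1$, execute $\mathrm{Run}_{l-1}(\zeta_i)$, and let $F$ be the sum of the losses it received. Let $\zeta_{i+1}$ be the second output of $\mathrm{Round}_l(F,\zeta_i,\nu_i)$.

Both algorithms below execute $\mathrm{Run}_J(0)$ and stop immediately after step $K$. We write $S_k$ for the total weight of $F_1,\dots,F_k$, with $S_0=0$.

**Nested multiplier method for (1.2).** Take $\rho=Y/(\sqrt2\,eR)$, $\mu_0=2\rho$ and $v^0=0$. At step $k$, use
$$\hat v^k=v^{k-1}+\rho(T\hat u^k-c),\qquad F_k=H+\langle T^\top\hat v^k,\cdot\rangle,\qquad v^k=v^{k-1}+\rho(Tu^k-c).\tag{3.2}$$
Output $\frac1K\sum_{k=1}^Ku^k$.

**Nested accelerated method for (1.1).** Take $\mu_0=2L$ and $\bar x^0=0$. At step $k$, use
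$$y^k=\frac{S_{k-1}\bar x^{k-1}+k\hat u^k}{S_k},\qquad F_k=k\big(h+\langle\nabla g(y^k),\cdot\rangle\big),\qquad \bar x^k=\frac{S_{k-1}\bar x^{k-1}+ku^k}{S_k},\tag{3.3}$$
where $S_k=k(k+1)/2$. Output $\bar x^K$.

### 3.2. Problem assumptions and error models

Throughout, $f^\star$ is the optimal value, the constants $L,R,Y>0$ are known, and $t_+=\max\{t,0\}$.

**Assumption 1 (the problems).** The functions $g$ and $h$ are closed, proper and convex.

- In (1.1), $\nabla g$ is $L$-Lipschitz and some solution satisfies $\|x^\star\|\le R$. We set $\mathrm{err}(x)=g(x)+h(x)-f^\star$.
- In (1.2), the Lagrangian has a saddle point $(u^\star,v^\star)$ with $|u^\star|\le R$ and $\|v^\star\|\le Y/2$. We set
$$\mathrm{err}(u)=H(u)-f^\star+Y\|Tu-c\|.$$

In the second case $H(u)-f^\star\ge-\frac Y2\|Tu-c\|$. Hence $\mathrm{err}(u)$ bounds both $|H(u)-f^\star|$ and $\frac Y2\|Tu-c\|$.

**Model 1 (bounded errors).** A solve of (1.3) returns any point whose objective is within $\delta>0$ of the infimum. For (1.2), the two blocks have tolerances $\delta_g,\delta_h\ge0$, and $\delta=\delta_g+\delta_h>0$. The returned point may depend on the whole history.

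**Model 2 (rare extreme errors).** The error $\epsilon_j$ of the $j$th call lies in $[0,\varepsilon_0]$. Conditionally on the past, its mean is at most $\delta$ and its variance is at most $\sigma^2$.

An *algorithm with budget $N$* makes at most $N$ solves of each subproblem, in any order, with adaptively chosen centers and weights. For (1.1) it may also evaluate $g$ and $\nabla g$ at $N$ points. It knows the dimensions, the constants and $A,B,c$, but has no other access to $g,h$. Its output is arbitrary.

The *minimax error* $\mathcal E(N)$ is the infimum over algorithms of the supremum of the expected error. The supremum ranges over all dimensions, all problems in Assumption 1 and all solvers in Model 1. We consider three settings:

- **(A)** problem (1.2), deterministic algorithms, arbitrary weights;
- **(B)** problem (1.2) with $\delta_g,\delta_h>0$, randomized algorithms, weights that are multiples of the identity;
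- **(C)** problem (1.1), deterministic algorithms, arbitrary weights.

### 3.3. Convergence bounds for the nested algorithms

**Lemma 3.1 (one round).** *Let $F$ have weight $S$, and let $\bar\epsilon$ be the average error of the calls in (3.1). For every $u$,*
$$F(\bar p)+\frac{\nu m}{2(m+s)}|\bar p-\zeta|^2\le F(u)+\frac\nu2|u-\zeta|^2-\frac{\nu s}{2(s+1)}|u-\bar q|^2+S\bar\epsilon.\tag{3.4}$$

*Proof.* Translate so that $\zeta=0$. We have $p_j+sq_j=(s+1)q_{j+1}$ and
$$\frac{|u+sq_j|^2}{s+1}=s|q_j|^2+|u|^2-\frac{s}{s+1}|u-q_j|^2.$$
Comparing $p_j$ with $u$ in (3.1) therefore gives
$$F(p_j)+\frac\nu2\big((s+1)|q_{j+1}|^2-s|q_j|^2\big)\le F(u)+\frac\nu2|u|^2-\frac{\nu s}{2(s+1)}|u-q_j|^2+S\epsilon_j.$$
Since $q_0=0$, the parentheses on the left sum to $\sum_{j=1}^m|q_j|^2+s|q_m|^2$. Also $m\bar p=\sum_{j=1}^mq_j+sq_m$. By Cauchy–Schwarz, the first sum is at least $m^2|\bar p|^2/(m+s)$. Average over $j$, and use convexity of $F$ and of $|u-\cdot|^2$. ∎

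**Lemma 3.2 (the nested execution).** *Each algorithm completes $K\ge N^{\theta_J}/256$ steps with at most $N$ calls. There are deterministic weights $\pi_j\ge0$ with*
$$\sum_j\pi_j\le J,\qquad \max_j\pi_j\le\frac{2^{J+2}}N,\qquad \sum_j\pi_j^2\le\frac{2^{J+3}}N,\tag{3.5}$$
*such that, for all errors $\epsilon_j$ and every $u$,*
$$\sum_{k=1}^K\Big(F_k(u^k)+\frac{\mu_0}2|u^k-\hat u^k|^2\Big)\le\sum_{k=1}^KF_k(u)+\frac{e^2\mu_0}2|u|^2+S_K\sum_j\pi_j\epsilon_j.\tag{3.6}$$

*Proof.* A complete pass at level $l$ contains $b_l=r_1\cdots r_{l-1}=8^{l-1}\tau^{2^{l-1}-1}$ steps. Thus $m_l/b_l=64\tau2^{-l}$, and the number of calls is at most $\sum_lm_lK/b_l\le64\tau K\le N$.

The top run has enough steps, because $K\le N/\tau\le\tau^{2^J-1}\le r_1\cdots r_J$. Moreover $N/(64\tau)\ge N^{\theta_J}/128\ge1$, so
$$K\ge N/(128\tau)\ge N^{\theta_J}/256.$$

Give each call in a level-$l$ round of weight $S$ the weight $\pi_j=S/(m_lS_K)$. A step contributes to at most one round at each level, so the weights at one level sum to at most $1$. In both algorithms a step has weight at most $2S_K/K$. Hence $\pi_j\le2b_l/(m_lK)\le2^{l+2}/N$ at level $l$. This proves (3.5).

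Define the *cost* of a run or pass as the left side of (3.6), restricted to its steps. We claim that every execution of $\mathrm{Run}_l(\zeta)$, complete or interrupted, satisfies
$$\text{cost}\le\sum_kF_k(u)+\frac{\mu_l}2|u-\zeta|^2+\sum_{\text{rounds}}S\bar\epsilon\qquad\text{for all }u.\tag{3.7}$$
The sums range over the steps and over the rounds of all levels executed inside that run. We use induction on $l$. For $i\le r_l$,
$$\nu_i\frac{m_l}{m_l+s_l}\ge\mu_le^{-r_l/s_l}e^{-s_l/m_l}=\mu_{l-1}.\tag{3.8}$$

Consider a complete pass $i$, with total loss $F$ and round output $(\bar p,\zeta_{i+1})$. Its cost is at most
$$F(\bar p)+\frac{\mu_{l-1}}2|\bar p-\zeta_i|^2$$
plus the error terms of its lower-level rounds. For $l=1$ this is the definition of cost. For $l>1$ it is the induction hypothesis at $u=\bar p$. By (3.4) and (3.8), the cost is then at most
$$F(u)+\frac{\nu_i}2|u-\zeta_i|^2-\frac{\nu_{i+1}}2|u-\zeta_{i+1}|^2$$
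plus the error terms of all its rounds.

An interrupted pass is the last pass of its run and has $l>1$. The induction hypothesis at $u$, with $\mu_{l-1}\le\nu_i$, gives the same bound without the negative term. Summing over passes proves (3.7). Taking $l=J$ and using $\mu_J\le e^2\mu_0$ gives (3.6). ∎

**Theorem 3.3 (Convergence bounds under bounded errors).** *Let Assumption 1 and Model 1 hold, with $J\ge1$ and $N\ge2^{14}$. Then algorithms (3.2) and (3.3) have budget $N$ and satisfy*
$$\mathrm{err}\le J\delta+U,\qquad U=\begin{cases}10^3\,RY\,N^{-\theta_J}&\text{for (1.2)},\\ 10^6\,LR^2N^{-2\theta_J}&\text{for (1.1)}.\end{cases}$$

*Proof.* By (3.5), it suffices to prove for arbitrary errors that
$$\mathrm{err}\le U+\sum_j\pi_j\epsilon_j.\tag{3.9}$$

For (3.2), the relation $\rho(Tu^k-c)=v^k-v^{k-1}$ gives, for every $v$,
$$2\rho\langle v-\hat v^k,Tu^k-c\rangle=\|v-v^{k-1}\|^2-\|v-v^k\|^2+\|\hat v^k-v^k\|^2-\|\hat v^k-v^{k-1}\|^2.$$
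Here $\|\hat v^k-v^k\|^2\le2\rho^2|u^k-\hat u^k|^2$. Divide by $2\rho$, sum over $k$, and add (3.6) with $u=u^\star$. Since $\mu_0=2\rho$, the forecast terms cancel, leaving
$$\sum_{k=1}^K\big(H(u^k)-f^\star+\langle v,Tu^k-c\rangle\big)\le\frac{\|v\|^2}{2\rho}+e^2\rho R^2+K\sum_j\pi_j\epsilon_j.$$
Divide by $K$, use convexity, and maximize over $\|v\|\le Y$. This gives (3.9), because $\sqrt2\,eRY/K\le U$.

For (3.3), we have $\bar x^k-y^k=k(u^k-\hat u^k)/S_k$ and $k^2\le2S_k$. The descent lemma at $y^k$ and convexity yield
$$S_kg(\bar x^k)\le S_{k-1}g(\bar x^{k-1})+kg(x^\star)+k\langle\nabla g(y^k),u^k-x^\star\rangle+L\|u^k-\hat u^k\|^2.$$
Sum over $k$, add $S_Kh(\bar x^K)\le\sum_kkh(u^k)$, and apply (3.6) with $u=x^\star$ and $\mu_0=2L$. We obtain
$$S_K\,\mathrm{err}(\bar x^K)\le e^2LR^2+S_K\sum_j\pi_j\epsilon_j.$$
This gives (3.9), because $2e^2LR^2/K^2\le U$. ∎

**Theorem 3.4 (Convergence bounds under rare extreme errors).** *Replace Model 1 by Model 2 in Theorem 3.3. Then $\mathbb E[\mathrm{err}]\le J\delta+U$. For every $t>0$, with probability at least $1-e^{-t}$,*
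$$\mathrm{err}\le J\delta+U+4\sigma\sqrt{\frac{2^Jt}N}+3\varepsilon_0\frac{2^Jt}N.$$

*Proof.* The first claim follows from (3.5) and (3.9). For the second we use Freedman's inequality [8]. If a martingale starts at zero, has increments bounded in absolute value by $a$, and has total conditional variance at most $V$, then it exceeds $\sqrt{2Vt}+\frac23at$ with probability at most $e^{-t}$. Apply this to the increments $\pi_j(\epsilon_j-\mathbb E[\epsilon_j\mid\text{past}])$, with $a=2^{J+2}\varepsilon_0/N$ and $V=2^{J+3}\sigma^2/N$. ∎

### 3.4. Lower bounds for deterministic algorithms with matrix weights

Fix integers $J\ge0$ and $N\ge4^{2^J}$, and a radius $R_0>0$. For $0\le l\le J+1$, put
$$\tau_l=N^{2^{l-J}},\qquad \alpha_l^2=\frac{R_0^2\,2^{-l}\tau_l}{20N}.$$
Thus $\tau_0\ge4$, $\tau_{l+1}=\tau_l^2$ and $\tau_J=N$. For $0\le l\le J$, put
$$D_l=\lfloor\tau_l/4\rfloor,\qquad P_l=\lceil4N/\tau_l\rceil,\qquad \beta_l^2=\alpha_{l+1}^2/2=\alpha_l^2\tau_l/4.$$
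These numbers satisfy
$$P_l\le5N/\tau_l,\qquad P_l(D_l+1)>N,\qquad \alpha_l^2\le D_l\alpha_l^2\le\beta_l^2.\tag{3.10}$$

We construct $J+1$ chains. Chain $l$ consists of $P_l$ links. Each link has an *input* $\xi_0$, *decoys* $\xi_1,\dots,\xi_{D_l}$, and an *output* $\xi_{D_l+1}$. The Euclidean coordinates of the link are its input and output multiplied by $\alpha_l$, and its decoys multiplied by $\beta_l$. Let $\omega\in\mathbb R^E$ collect the coordinates of all links.

For $\gamma\ge0$, define the nonnegative, convex, Lipschitz function
$$\Phi_\gamma(\omega)=\gamma\sum_{\text{links}}\max\Big\{0,\ \ \xi_0-\sum_{j\ge1}\xi_j,\ \ \xi_0-1+\sum_{j\ge1}(-\xi_j)_+\Big\}.\tag{3.11}$$
Let $C$ be the affine set on which all decoys vanish, the first input of each chain equals $1$, and every other input equals the preceding output.

Divide each chain into ordered *groups*. Group $0$ is the first input. Then, for each link in turn, each decoy forms a group, followed by the group consisting of the link's output and the next input. The last output forms a group by itself, with index $P_l(D_l+1)>N$. Let $E_t$ be the union of groups $0,\dots,t$ of all chains. Write $\omega_{>t}$ for the part of $\omega$ outside $E_t$.

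**Lemma 3.5 (the chains).** *Let $G_\gamma=20\gamma N^{\theta_J}/R_0$ and $\beta^2=\sum_l\beta_l^2$.*

*(a) Some $\omega^\star\in C$ has $\Phi_\gamma(\omega^\star)=0$ and $\|\omega^\star\|\le R_0$.*

*(b) If $\omega_{>N}=0$, then $\Phi_\gamma(\omega)+G_\gamma\operatorname{dist}(\omega,C)\ge(J+1)\gamma$.*

*(c) Setting $\omega_{>t}$ to zero does not increase $\operatorname{dist}(\omega,C)$. If $\omega_{>t}=0$, the gradient of $\operatorname{dist}^2(\cdot,C)$ at $\omega$ is supported on $E_t$.*

*(d) Let $0\le t<N$ and $s>0$. For every $\omega$ there is an $\omega'$, supported on $E_{t+1}$ and equal to $\omega$ on $E_t$, such that*
$$\Phi_\gamma(\omega')+\frac{\|\omega'_{>t}\|^2}{2s}\le\Phi_\gamma(\omega)+\frac{\|\omega_{>t}\|^2}{2s}+\gamma,\qquad \|\omega'_{>t}\|^2\le\min\{\beta^2,2s\gamma\}.$$

*Proof.* (a) Set all inputs and outputs to $1$ and all decoys to $0$. The squared norm is $\sum_l2P_l\alpha_l^2\le\frac12R_0^2\sum_l2^{-l}\le R_0^2$.

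(b) The linear function $\ell=\gamma\sum_{\text{links}}(\xi_0-\sum_{j\ge1}\xi_j)$ is at most $\Phi_\gamma$. By (3.10),
$$\|\nabla\ell\|^2\le3\gamma^2\sum_l\frac{P_l}{\alpha_l^2}\le\frac{300\gamma^2N^2}{R_0^2}\sum_l\frac{2^l}{\tau_l^2}\le\frac87\cdot\frac{300\gamma^2N^2}{R_0^2\tau_0^2}\le G_\gamma^2.$$
The last outputs are unconstrained in $C$ and vanish at $\omega$. They therefore vanish at the projection of $\omega$ onto $C$. At that projection, the sum along each chain telescopes to $1$, so $\ell=(J+1)\gamma$.

(c) The squared distance is a sum of nonnegative functions of the separate groups. For every group of positive index, the corresponding function vanishes at zero.

(d) The case $\gamma=0$ is immediate, so let $\gamma>0$. In each chain exactly one link has its input in $E_t$ and its output outside $E_t$. Call it active, and call variables outside $E_t$ hidden. For the active link of chain $l$, let $\chi$ be the sum of its hidden variables, and put
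$$c_1=\xi_0-\sum\nolimits'\xi_j,\qquad c_2=\xi_0-1+\sum\nolimits'(-\xi_j)_+,\qquad \eta_l=c_1-(c_2)_+,$$
where the primed sums range over its decoys in $E_t$. Then $\eta_l\le c_1-c_2\le1$. The maximum in (3.11) is at least
$$\max\{0,c_1-\chi,c_2\}=(c_2)_++(\eta_l-\chi)_+,$$
with equality when the hidden variables are nonnegative. For $\kappa>0$, define
$$\psi_\kappa(\eta)=\min_\chi\Big\{\gamma(\eta-\chi)_++\frac\kappa2\chi^2\Big\}=\int_0^{\eta_+}\min\{\gamma,\kappa a\}\,da.$$
The minimizer is $\chi=\min\{\eta_+,\gamma/\kappa\}$. Let $\kappa_l=\alpha_l^2/(2s)$.

By Cauchy–Schwarz, the hidden coordinates of the active link have squared norm at least
$$\frac{\chi^2}{\alpha_l^{-2}+D_l\beta_l^{-2}}\ge\frac{\alpha_l^2\chi^2}2.$$
The active and later links of chain $l$ thus contribute at least $\gamma(c_2)_++\psi_{\kappa_l}(\eta_l)$ to $\Phi_\gamma(\omega)+\|\omega_{>t}\|^2/(2s)$.

Group $t+1$ contains exactly one variable of the active link, and its scale is at most $\beta_l$. To define $\omega'$, give it the value $\chi_l=\min\{(\eta_l)_+,\gamma/\kappa_{l+1}\}$, and set the other hidden variables to zero. Since $\beta_l^2/s=\kappa_{l+1}$, the contribution becomes at most $\gamma(c_2)_++\psi_{\kappa_{l+1}}(\eta_l)$. The $\kappa_l$ increase and $\eta_l\le1$, so the total increase is at most
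$$\sum_{l=0}^J\int_0^1\big(\min\{\gamma,\kappa_{l+1}a\}-\min\{\gamma,\kappa_la\}\big)\,da\le\gamma.$$

Finally, $\chi_l\le1$ gives $\|\omega'_{>t}\|^2\le\beta^2$. We also have
$$\|\omega'_{>t}\|^2\le s\gamma\sum_{l=0}^J\min\{\kappa_{l+1}/\gamma,\ \gamma/\kappa_{l+1}\}.$$
Consecutive numbers $\kappa_{l+1}$ have ratio at least $8$. At most one term of the sum exceeds $8^{-1/2}$, and the sum is at most $1+2\cdot8^{-1/2}\cdot\frac87<2$. ∎

**Theorem 3.6 (Lower bounds for deterministic algorithms).** *Let $J\ge0$ and $N\ge4^{2^J}$. In setting (A),*
$$\mathcal E(N)\ge(J+1)\delta\qquad\text{whenever }N^{\theta_J}\le\frac{RY}{40\delta}.\tag{3.12}$$
*In setting (C),*
$$\mathcal E(N)\ge(J+1)\delta-\frac{200\,\delta^2N^{2\theta_J}}{LR^2}.\tag{3.13}$$

*Proof.* For (A), take $R_0=R/2$ and two copies of $\mathbb R^E$. Define
$$\begin{aligned}\hat g(\omega_1,\omega_2)&=\Phi_{\delta_g}(\omega_1)+G_{\delta_h}\operatorname{dist}(\omega_2,C),\\ \hat h(\omega_1,\omega_2)&=G_{\delta_g}\operatorname{dist}(\omega_1,C)+\Phi_{\delta_h}(\omega_2).\end{aligned}\tag{3.14}$$
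Let $g=\hat g\circ Q^\top$ and $h=\hat h\circ Q^\top$ on $\mathbb R^d$, where $Q$ has orthonormal columns, and impose $x-z=0$. Both functions are nonnegative and vanish at $Q(\omega^\star,\omega^\star)$. Thus Assumption 1 holds with $f^\star=0$ and $v^\star=0$.

We choose $Q$ while answering the algorithm. After $t_g$ solves for $g$ and $t_h$ solves for $h$, the *revealed* coordinates are $E_{t_g}$ in the first copy and $E_{t_h}$ in the second. Their columns have been fixed. The other columns will lie in a subspace $Z$ orthogonal to them, and $Z$ only shrinks.

Up to a constant, a subproblem has the form
$$\min_x\ \hat\varphi(Q^\top x)+\tfrac12\|x-y\|^2_{\Sigma^{-1}},\qquad \hat\varphi\in\{\hat g,\hat h\},\quad\Sigma\succ0.$$
First shrink $Z$ so that it is orthogonal to $y$ and to the image under $\Sigma$ of every revealed column.

Next shrink $Z$ so that $\langle a,\Sigma a'\rangle=s\langle a,a'\rangle$ on $Z$ for some $s>0$. This costs only half its dimension, by the classical construction of a spherical section of an ellipsoid. Diagonalize the form on a $2k$-dimensional subspace, with orthonormal eigenvectors $e_1,\dots,e_{2k}$ in increasing order of eigenvalue. Let $s$ be the $k$th eigenvalue. Each plane $\operatorname{span}(e_i,e_{k+i})$ contains a unit vector on which the form equals $s$. These $k$ vectors span the required subspace.

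For every remaining choice of the hidden columns, $Q^\top\Sigma Q$ is now block diagonal with hidden block $sI$, and $Q^\top y$ has zero hidden part. Subject to $Q^\top x=\omega$, the quadratic term is minimized at
$$x(\omega)=y+\Sigma Q(Q^\top\Sigma Q)^{-1}(\omega-Q^\top y).$$
The subproblem therefore reduces to minimizing
$$\hat\varphi(\omega)+\frac1{2s}\|\omega_{\rm hid}\|^2+\text{a fixed positive definite quadratic function of the revealed coordinates}.$$
This reduced problem does not depend on the hidden columns.

Take its minimizer. Apply Lemma 3.5(d) to the copy on which $\hat\varphi$ contains $\Phi$, and set the hidden part of the other copy to zero, using part (c). The resulting $\omega'$ is within the permitted tolerance. It is supported on the revealed coordinates and on the next group of each chain in the former copy.

Choose orthonormal columns in $Z$ for these groups, remove their span from $Z$, and answer $x(\omega')$. This vector involves no other hidden column. It remains a valid answer for every later completion of $Q$.

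When the algorithm outputs $(x,z)$, choose the remaining columns in $Z$ orthogonal to both vectors. All these choices are possible when $d$ is large enough, and $d=2^{O(N)}$ suffices. Write $Q^\top x=(\omega_1,\omega_2)$ and $Q^\top z=(\tilde\omega_1,\tilde\omega_2)$. All four vectors are supported on $E_N$. The hypothesis in (3.12) says $G_{\delta_g}+G_{\delta_h}\le Y$. The triangle inequality and Lemma 3.5(b) now give
$$\begin{aligned}\mathrm{err}(x,z)&\ge\Phi_{\delta_g}(\omega_1)+G_{\delta_g}\operatorname{dist}(\omega_1,C)+\Phi_{\delta_h}(\tilde\omega_2)+G_{\delta_h}\operatorname{dist}(\tilde\omega_2,C)\\&\ge(J+1)\delta.\end{aligned}\tag{3.15}$$

For (C), use one copy with $R_0=R$, and take
$$g(x)=\tfrac L2\operatorname{dist}^2(Q^\top x,C),\qquad h(x)=\Phi_\delta(Q^\top x).$$
Answer proximal subproblems as above. At a gradient query $y$, make $Z$ orthogonal to $y$. By Lemma 3.5(c), the value and gradient involve only revealed columns. Complete $Q$ with columns orthogonal to the output $x$. With $a=\operatorname{dist}(Q^\top x,C)$, part (b) gives
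$$\mathrm{err}(x)\ge(J+1)\delta-G_\delta a+\tfrac L2a^2\ge(J+1)\delta-\frac{G_\delta^2}{2L},$$
which is (3.13). ∎

### 3.5. Lower bounds for randomized algorithms with scalar weights

**Theorem 3.7 (Lower bound for randomized algorithms).** *For $J\ge0$ and $N\ge4^{2^J}$, statement (3.12) also holds in setting (B).*

*Proof.* Fix $0<\varepsilon<\min\{\delta_g,\delta_h\}$. Define $\hat g,\hat h$ by (3.14) with both tolerances reduced by $\varepsilon$, and let $\Gamma>0$ be a common Lipschitz constant. Draw $Q$ uniformly among matrices with orthonormal columns. For $\varphi\in\{g,h\}$, set
$$\varphi(x)=\max\{\hat\varphi(Q^\top x),\ 2\Gamma(\|x\|-\rho_1)\},\qquad \rho_1=\max\{R,4\Gamma\beta^2/\varepsilon\}.$$
Assumption 1 holds as before. Choose $\rho_2$, independently of $d$, so that for $\|x\|\ge\rho_2$ the radial term strictly exceeds $\hat g(0)+\hat h(0)+\Gamma\|x\|+(J+1)\delta$.

A query asks to minimize $\Psi(x)=\varphi(x)+\|x-y\|^2/(2s)$. In an *ideal execution*, reveal the next groups as in Theorem 3.6. Let $\tilde\varphi$ be $\varphi$ with the coordinates of $Q^\top x$ that remain hidden replaced by zero. Answer with the minimizer $\tilde x$ of $\tilde\varphi(x)+\|x-y\|^2/(2s)$.

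Each query, answer and output of this execution depends only on the algorithm's randomness and the columns revealed at that moment. Conditionally on these, the hidden columns are uniform in the orthogonal complement of the revealed ones. For any such vector $a$, the hidden part of $Q^\top a$ has expected squared norm at most $2|E|\,\|a\|^2/(d-2|E|)$.

Fix $\iota>0$. By Markov's inequality and a union bound, with probability tending to one as $d\to\infty$, all these hidden parts have norm at most $\iota\|a\|$. We show that on this event every ideal answer is valid, provided $\iota$ is small. The constants in $O(\iota)$ below do not depend on $d$ or on the queries.

Let $\hat x$ minimize $\Psi$. Both $\varphi$ and $\tilde\varphi$ are $2\Gamma$-Lipschitz, so $\hat x$ and $\tilde x$ lie within $2\Gamma s$ of $y$. Hence $\Psi(\tilde x)-\Psi(\hat x)\le10\Gamma^2s$, which settles the case $s\le s_0:=\varepsilon/(10\Gamma^2)$. If either point has norm at least $\rho_2$, the two objectives agree near it, and $\tilde x=\hat x$.

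In the remaining case both norms are below $\rho_2$, and $\|y\|/s\le\rho_2/s_0+2\Gamma$. Modify $\omega=Q^\top\hat x$ into $\omega'$ by Lemma 3.5(c),(d), as in the preceding proof. Let $\gamma$ be the reduced tolerance of the queried block, and put
$$x'=\hat x+Q(\omega'-\omega),\qquad \Delta=\|x'\|^2-\|\hat x\|^2.$$
The lemma gives
$$\hat\varphi(\omega')+\Delta/(2s)\le\hat\varphi(\omega)+\gamma,\qquad \Delta\le\min\{\beta^2,2s\gamma\}.$$
If the radial term attains the maximum at $x'$, then $\|x'\|\ge\rho_1$, so $\|x'\|-\|\hat x\|\le\beta^2/\rho_1$. Thus, whichever term attains the maximum,
$$\varphi(x')+\Delta/(2s)\le\varphi(\hat x)+\gamma+\varepsilon/2.$$

The vector $\omega'-\omega$ has norm at most $\beta+\rho_2$, and it is supported on coordinates that were hidden when $y$ was chosen. Therefore $\langle\omega'-\omega,Q^\top y\rangle/s=O(\iota)$, and
$$\Psi(x')\le\Psi(\hat x)+\gamma+\varepsilon/2+O(\iota).$$
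Also $\tilde\varphi(x')=\varphi(x')$ and $\varphi(\tilde x)\le\tilde\varphi(\tilde x)+\Gamma\iota\rho_2$. The optimality of $\tilde x$ then gives $\Psi(\tilde x)\le\Psi(x')+O(\iota)$. For small $\iota$, the answer is within $\gamma+\varepsilon$, as required.

The actual solver returns the ideal answer when it is valid, and the exact minimizer otherwise. On the event above, the two executions coincide. An output block of norm at least $\rho_2$ gives error at least $(J+1)\delta$. Otherwise, setting the hidden coordinates to zero and applying (3.15) gives error at least $(J+1)(\delta-2\varepsilon)-O(\iota)$. The error is always nonnegative. Average over $Q$, and let $d\to\infty$, then $\iota\to0$, then $\varepsilon\to0$. ∎

### 3.6. The optimal error

**Theorem 3.8 (The integer staircase).** *Let $n=RY/\delta$ in settings (A) and (B), and $n=\sqrt{LR^2/\delta}$ in setting (C). In each setting the following hold.*

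*(i) Fix $p>1$ such that $\log_2\frac p{p-1}$ is not an integer. Then*
$$\lim_{n\to\infty}\frac{\mathcal E(\lceil n^p\rceil)}{\delta}=\Big\lceil\log_2\frac p{p-1}\Big\rceil.$$

*(ii) Fix an integer $J\ge1$ and a ratio $\epsilon/\delta\in(J,J+1)$. As $n\to\infty$, the least $N$ with $\mathcal E(N)\le\epsilon$ is $\Theta(n^{2^J/(2^J-1)})$, with constants depending only on the ratio. For a fixed ratio below $1$ and large $n$, no such $N$ exists.*

*(iii) Uniformly for $N\ge n\ge2^{14}$,*
$$\frac{\mathcal E(N)}\delta=\log_2\frac{\ln N}{\ln(2N/n)}+O(1).$$

*Proof.* The algorithms of Theorem 3.3 are deterministic and use scalar weights, so they are admissible in the corresponding settings.

(i) Let $J=\lceil\log_2\frac p{p-1}\rceil$. Then $p\theta_{J-1}<1<p\theta_J$. Theorem 3.3 gives $\mathcal E\le(J+o(1))\delta$. Theorems 3.6 and 3.7, with $J-1$ in place of $J$, give $\mathcal E\ge(J-o(1))\delta$.

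(ii) Theorem 3.3 gives error at most $\epsilon$ once $N^{\theta_J}/n$ exceeds a suitable constant. For a sufficiently small constant $a>0$ and $N=\lfloor(an)^{1/\theta_J}\rfloor$, the lower bounds exceed $\epsilon$ for large $n$. They also apply to smaller budgets, since $\mathcal E$ is nonincreasing. For ratios below $1$, use the lower bounds with $J=0$, where $\theta_0=0$.(iii) Denote the displayed logarithm by $\Lambda\ge0$. For $J=\lfloor\Lambda\rfloor+1$, we have $N^{2^{-J}}\le2N/n$, so $N^{\theta_J}\ge n/2$. Theorem 3.3 gives $\mathcal E/\delta\le\Lambda+O(1)$.

If $\Lambda\ge3$, take $J=\lfloor\Lambda\rfloor-3$. Then $N^{2^{-J}}\ge(2N/n)^8\ge256N/n$. Hence $N\ge4^{2^J}$ and $N^{\theta_J}\le n/256$, and the lower bounds give $\mathcal E/\delta\ge\Lambda-4$. This inequality is trivial if $\Lambda<3$. ∎

## 4. CONCLUSIONS

We have determined how the tolerance of the subproblems trades against the number of solves in two basic classes of splitting problems. For polynomial budgets away from the thresholds, the optimal worst-case error is asymptotically an integer multiple of the tolerance. Adaptive Lagrangian weights and proximal metrics do not move the thresholds for deterministic algorithms. Randomization does not move them for two inexact blocks with scalar weights.

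The lower bounds require high dimension, and the numerical constants have not been optimized. We have not determined the shape of the transition at each threshold. Randomized lower bounds for matrix weights and for problem (1.1) also remain open, as does the model in which the cost of a solve depends on its penalty.
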